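\documentclass{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Stepsizes alone cannot accelerate the steepest descent method for multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many variants of the multi-objective steepest descent method keep the direction of Fliege and Svaiter and change only the length of the step. For one objective with condition number $\kappa$, such a change can lower the complexity from $O(\kappa\ln(1/\varepsilon))$ to $O(\kappa^{0.787}\ln(1/\varepsilon))$. We prove two lower bounds showing that this acceleration does not extend to several objectives. First, we construct a strongly convex problem of polynomial size, whose objectives all have the same Hessian, on which every sequence of nonnegative stepsizes needs $\Omega(\kappa\ln(1/\varepsilon))$ iterations. The stepsizes may be chosen with full knowledge of the problem and need not decrease any objective. Hence, when the number of objectives is unrestricted, the constant stepsize is optimal up to a constant factor. Second, for two convex objectives with a common minimizer, no predetermined schedule of $N$ nonnegative stepsizes improves the rate $1/N$ by more than a power of $\ln N$, whereas the rate $N^{-1.271}$ is attainable for one objective.
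\end{abstract}

\end{frontmatter}

\section{Introduction}

We start from the minimization of a single convex function with an $L$-Lipschitz gradient. With the stepsize $1/L$, the steepest descent method has error $O(1/N)$ after $N$ iterations. If the function is $\mu$-strongly convex, the method reaches relative accuracy $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ iterations, where $\kappa=L/\mu$. Occasional long steps improve both orders \cite{AP1,AP2,GSW}. The silver schedules of Altschuler and Parrilo \cite{AP1,AP2} give
\[
O(N^{-p_*})\quad\text{and}\quad O(\kappa^{1/p_*}\ln(1/\varepsilon)),\qquad p_*=\log_2(1+\sqrt2)\approx1.2716,
\]
and the same orders hold for projected and proximal gradient methods \cite{BA}. After a series of lower bounds that includes \cite{MC,JCY,YL}, Jeong and Hong \cite{JH} proved that these orders are optimal among predetermined schedules.

We now turn to the multi-objective problem
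\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=(F_1(x),\ldots,F_m(x))^\top .
\end{equation}
The multi-objective steepest descent (MSD) method of Fliege and Svaiter \cite{FS} is the iteration
\begin{equation}\label{msd}
x^{k+1}=x^k+\alpha_kv(x^k),\qquad\alpha_k\ge0,
\end{equation}
where $-v(x)$ is the shortest convex combination of the gradients at $x$. With constant stepsizes it has the same rates as its scalar counterpart \cite{FVV,ZDH,TFY}. Its slow progress in practice is often attributed to short steps, and several methods aim at a better choice of $\alpha_k$ \cite{EE,CTY,GGM}. In particular, W.~Chen, Tang and Yang \cite{CTY} take $\alpha_k=\theta_kt_k$, where $t_k$ is an Armijo stepsize and $\theta_k>0$ is computed from curvature estimates. They report large numerical gains for two such algorithms, MSD-I and MSD-II, and ask about the convergence and the rate of the second.

Behind this work lies the question of whether some choice of $\alpha_k$ improves the order of complexity of \eqref{msd}. To our knowledge, the available lower bounds for unrestricted stepsizes come from scalar problems. Sampaio \cite{Sam} obtains $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ for general first-order span methods by lifting a scalar instance, and \cite{JH} gives $\Omega(\kappa^{1/p_*}\ln(1/\varepsilon))$ for predetermined schedules. No scalar instance can exclude acceleration, because the silver schedule accelerates on all of them.

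The aim of this paper is to answer the question in the negative. We prove two results.
\begin{itemize}
\item There is a strongly convex problem, with polynomially many variables and objectives, on which \emph{every} sequence $\{\alpha_k\}$ needs $\Omega(\kappa\ln(1/\varepsilon))$ iterations (Theorem~\ref{thm1}). The problem is fixed before the stepsizes are chosen. The bound therefore covers all line searches and all adaptive, random and nonmonotone rules. It matches the upper bound for $\alpha_k=1/L$.
\item For $m=2$ and convex objectives, every predetermined schedule has worst-case error $\Omega(N^{-1}(\ln N)^{-29})$ (Theorem~\ref{thm2}). The optimal exponent thus falls from $p_*$ to $1$ as soon as there is a second objective.
\end{itemize}

Both proofs use chains of one-sided Huber-type terms, in which selected long steps pass the motion from one coordinate to the next. This device comes from the scalar lower bounds \cite{MC,JCY,YL}, and chain-structured hard functions are classical \cite{Nes}. The new ingredient is that the direction $v$ can be prevented from undoing the overshoot of a long step. For Theorem~\ref{thm1} we also place chains for all relevant patterns of stepsizes in a single problem.

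Section~\ref{s2} fixes the notation and recalls the upper bounds. Sections~\ref{s3} and~\ref{s4} prove the two lower bounds. Section~\ref{s5} applies the first one to existing algorithms, and Section~\ref{s6} lists what remains open.

\section{Preliminaries}\label{s2}

We write $\langle m\rangle=\{1,\ldots,m\}$, and $a_+$ denotes the componentwise positive part of $a$. For $0\le\mu\le L$, let $\mathcal F_{\mu,L}$ be the class of $C^2$ maps $F:\R^n\to\R^m$, with arbitrary $m$ and $n$, such that all eigenvalues of every $\nabla^2F_i(x)$ lie in $[\mu,L]$. For $\lambda$ in the unit simplex of $\R^m$, put $F_\lambda=\sum_i\lambda_iF_i$.

\begin{definition}[\cite{FS}]
The \emph{steepest descent direction} is $v(x)=-\nabla F_{\lambda(x)}(x)$, where $\lambda(x)$ minimizes $\|\nabla F_\lambda(x)\|$ over the simplex. A point $x$ is \emph{Pareto critical} if $v(x)=0$. The set of such points is denoted by $X^*$.
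\end{definition}

If $\mu>0$, then $X^*$ is the Pareto set of \eqref{mop}. By the projection theorem, a convex combination $g$ of the gradients equals $-v(x)$ if and only if
\begin{equation}\label{proj}
\langle\nabla F_i(x),g\rangle\ge\|g\|^2\qquad\text{for all }i\in\langle m\rangle.
\end{equation}
We measure progress by $\|v(x)\|^2$, by $\dist(x,X^*)^2$, or by the merit function (see \cite{TFY})
\[
u(x)=\sup_{z\in\R^n}\min_{i\in\langle m\rangle}\big(F_i(x)-F_i(z)\big).
\]
The following estimates are standard, cf.\ \cite{FVV,TFY}. We include their short proof.

\begin{proposition}\label{upper}
Let $F\in\mathcal F_{\mu,L}$.
\begin{enumerate}
\item[\rm(i)] If $\mu>0$, then $2\mu u(x)\le\|v(x)\|^2\le2Lu(x)$ and $\mu\dist(x,X^*)\le\|v(x)\|\le L\dist(x,X^*)$.
\item[\rm(ii)] If $\mu>0$ and $\alpha_k\equiv1/L$, then $u(x^k)\le(1-1/\kappa)^ku(x^0)$.
\item[\rm(iii)] If the objectives have a common minimizer $x^*$, then $u(x)=\min_i(F_i(x)-F_i(x^*))$, and $\alpha_k\equiv1/L$ gives $u(x^N)\le L\|x^0-x^*\|^2/(2N)$.
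\end{enumerate}
\end{proposition}

\begin{proof}
Write $v=v(x)$, $\lambda=\lambda(x)$ and $x^+=x+v/L$. By \eqref{proj}, passing from $x$ to $x^+$ decreases every $F_i$ by at least $\|v\|^2/(2L)$. Hence
\begin{equation}\label{dec}
0\le u(x^+)\le u(x)-\|v\|^2/(2L).
\end{equation}
If $\mu>0$, then $u(x)\le F_\lambda(x)-\min F_\lambda\le\|v\|^2/(2\mu)$. This proves (ii) and the first half of (i). The minimizer of $F_\lambda$ belongs to $X^*$ and lies within $\|v\|/\mu$ of $x$. For $\bar x\in X^*$ we have $\|v\|\le\|\nabla F_{\lambda(\bar x)}(x)\|\le L\|x-\bar x\|$, which completes (i).

In (iii), the supremum defining $u$ is attained at $x^*$, and convexity gives $\langle v,x^*-x\rangle\ge u(x)$. By \eqref{dec}, $\frac L2(\|x-x^*\|^2-\|x^+-x^*\|^2)\ge u(x^+)$. It remains to sum over the iterations and use the monotonicity of $u(x^k)$.
\end{proof}

Our examples are built from a function $\varphi\in C^\infty(\R)$ with $\varphi=0$ on $(-\infty,0]$, $\varphi'=1$ on $[1,\infty)$ and $0\le\varphi''\le2$. For $\sigma>0$, let $\varphi_\sigma(s)=\sigma^2\varphi(s/\sigma)$. Then $\varphi_\sigma\ge0$ and $0\le\varphi_\sigma''\le2$. A \emph{term} is a function $\varphi_\sigma$ of an affine argument. It is \emph{off} where the argument is at most $0$, so that $\varphi_\sigma=\varphi_\sigma'=0$. It is \emph{saturated} where the argument is at least $\sigma$, so that $\varphi_\sigma'=\sigma$.

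We call $\alpha_k$ the \emph{length} of step $k$. Multiplying $F$ by a positive constant and dividing all $\alpha_k$ by it leaves the iterates unchanged, so $L$ may be normalized freely.

\section{The first lower bound: arbitrary stepsize rules}\label{s3}

We first show that \eqref{msd} can reproduce a gradient method whose coordinates are not allowed to decrease.

\begin{lemma}\label{ratchet}
Let $f:\R^{n_0}\to\R$ and $g:\R^{n_1}\to\R$ be differentiable, let $M>0$ and $m=n_0+1$, and define
\begin{equation}\label{inst}
F_i(y,z)=f(y)+g(z)-My_i\quad(i\in\langle n_0\rangle),\qquad F_m(y,z)=f(y)+g(z).
\end{equation}
The $z$-component of $v(y,z)$ is $-\nabla g(z)$. If $\|\nabla f(y)\|_1\le M$, its $y$-component is $(-\nabla f(y))_+$.
\end{lemma}

\begin{proof}
The convex hull of the gradients consists of the vectors $(\nabla f(y)-\xi,\nabla g(z))$ with $\xi\ge0$ and $\|\xi\|_1\le M$. Over all $\xi\ge0$, the norm is least at $\xi=(\nabla f(y))_+$. This choice is feasible when $\|\nabla f(y)\|_1\le M$.
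\end{proof}

We therefore look for a strongly convex $f$ on which the iteration
\begin{equation}\label{rat}
y^{k+1}=y^k+\alpha_k(-\nabla f(y^k))_+,\qquad y^0=0,
\end{equation}
is slow for all stepsizes. The idea is as follows. A step of length $d$ can throw a coordinate of speed $b$ about $db$ beyond a threshold, which stores a value of order $d^2b^2$ in a term. The coordinate cannot return. The stored value can instead drive the next coordinate at speed about $db/\sqrt T$ during steps of total length $T$. So the speed grows whenever $T\ll d^2$, while steps of length $d$ matter for acceleration only if they recur with $T\lesssim d^{1.1}$. The gap between the two exponents pays for providing one chain for each pattern of steps.

Normalize $L=13$, so that $\mu=13/\kappa$. Let $D$ be the largest power of two with $\mu D\le1/4$, and let $\mathcal D$ be the set of powers of two in $[2^{60},D]$. An absolute constant $B\ge1$ will be fixed in Lemma~\ref{words}. We assume that $\kappa$ is so large that $D\ge2^{60}$ and $\ln D\ge B$. Given $\Lambda\ge\ln\kappa$, put
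\[
N=\lfloor\Lambda/\mu\rfloor,\qquad q_d=\lceil B\Lambda/\ln d\rceil\quad(d\in\mathcal D).
\]
The absolute constants $C_1,C_2\ge1$ below do not depend on $B$.

A step is \emph{$d$-long} if its length is at least $2d$. A \emph{burst} of scale $d\in\mathcal D$ consists of $q_d+1$ steps that are consecutive among the $d$-long steps, such that the shorter steps between them have total length at most $q_dd^{1.1}$.

\begin{lemma}\label{count}
If a list of at most $N$ steps contains no burst, then $\sum_t\min\{\alpha_t,2D\}\le C_1\Lambda/\mu$.
\end{lemma}

\begin{proof}
Let $G_d=\sum_t\min\{\alpha_t,2d\}$, and let $n_d$ be the number of $d$-long steps. These steps contain $\lfloor n_d/(q_d+1)\rfloor$ disjoint groups of $q_d+1$ consecutive members. Each group encloses shorter steps of total length more than $q_dd^{1.1}$. Hence $n_d\le2q_d+2G_dd^{-1.1}$, and
\[
G_{2d}\le G_d+2dn_d\le(1+4d^{-0.1})G_d+4dq_d .
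\]
The product of the factors $1+4d^{-0.1}$ over $\mathcal D$ is bounded by an absolute constant. Moreover, $G_{2^{60}}\le2^{61}N$ and
\[
\sum_{d\in\mathcal D}dq_d\le2D+3B\Lambda D/\ln D\le5\Lambda D .
\]
Iterating the recursion gives $G_D\le C_1\Lambda/\mu$.
\end{proof}

A \emph{$d$-block} is a list of consecutive steps whose last step is $d$-long and whose other steps, if any, have lengths less than $2D$. Let $T$ be the total length of these other steps, and let $\tau=-\mu^{-1}\sum\ln(1-\mu\alpha_t)$, summed over them. Since $\mu\alpha_t<1/2$, we have $\tau\le2T$. The \emph{code} of the block is $(d,a)$, where $a=\lfloor\tau/d\rfloor+1$. Thus
\begin{equation}\label{code}
(a-1)d\le\tau<ad,\qquad ad\le2T+d\le2\sum_{t\in\text{block}}\min\{\alpha_t,2D\}.
\end{equation}

Put $A=(2C_1+2)\Lambda$. Let $\mathcal W$ be the set of words $w=((d_1,a_1),\ldots,(d_r,a_r))$, with positive integers $a_i$, such that for some $d\in\mathcal D$ and $p\ge1$,
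\begin{equation}\label{W}
\begin{gathered}
r=p+q_d,\qquad d_1=\cdots=d_{p-1}=D,\qquad d_p=\cdots=d_r=d,\\
\mu\sum_{i=1}^ra_id_i\le A,\qquad\sum_{i=p+1}^ra_i\le3q_dd^{0.1}.
\end{gathered}
\end{equation}
A \emph{chain} is a pair $\chi=(j,w)$ with $j\in\{0,\ldots,2N\}$ and $w\in\mathcal W$. Let $P=(2N+1)|\mathcal W|$ be the number of chains, and let $\delta=1/(4NP)$. To each chain we attach the numbers $o_0=j\delta$, $\sigma_1=\delta/2$ and, for $i\in\langle r\rangle$,
\begin{equation}\label{par}
\gamma_i=\frac1{\sqrt{a_id_i}},\quad b_i=\gamma_i\sigma_i,\quad o_i=\frac{b_i}{\mu}\big(1-e^{-\mu a_id_i}\big),\quad\sigma_{i+1}=\frac{d_ib_i}{4}e^{-\mu a_id_i}.
\end{equation}
Their dependence on $\chi$ is suppressed. Note that $\gamma_i\le1$ and $\gamma_io_i\le\gamma_ib_ia_id_i=\sigma_i$. Finally, set
\[
\rho=\tfrac12\delta e^{-9A}\sqrt{\mu/A}.
\]

\begin{lemma}\label{words}
For a suitable absolute constant $B$, we have $\rho\ge e^{-2C_2\Lambda}$, and every chain satisfies
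\[
b_pe^{-\mu a_pd_p}\ge\rho,\qquad\sigma_{r+1}\ge1.
\]
\end{lemma}

\begin{proof}
We first count the words. There are at most $e^\Lambda$ choices of $d$. Since $\mu D>1/8$, we have $\sum_{i<p}a_i\le8A$. This leaves at most $2^{8A}$ choices of $p$ and $(a_1,\ldots,a_{p-1})$. There are at most $A/\mu$ choices of $a_p$. With $q=q_d$, the number of choices of $(a_{p+1},\ldots,a_r)$ is at most
\[
\binom{\lfloor3qd^{0.1}\rfloor}{q}\le(3ed^{0.1})^q\le d^{0.2q}\le e^{\Lambda+0.2B\Lambda}.
\]
Since $1/\mu\le e^\Lambda$ and $N\le e^{2\Lambda}$, it follows that $\rho\ge e^{-(0.2B+C_2)\Lambda}$, with $C_2$ independent of $B$. We fix $B=5C_2$.

By \eqref{par}, $\sigma_{i+1}/\sigma_i=\frac14\sqrt{d_i/a_i}\,e^{-\mu a_id_i}$. The exponential factors have product at least $e^{-A}$. For $i<p$ we have $\frac14\sqrt{d_i/a_i}\ge e^{-a_i}$, so these factors have product at least $e^{-8A}$. For $i=p$ we have $\frac14\sqrt{d_p/a_p}\ge\gamma_p\ge\sqrt{\mu/A}$. In particular, $b_pe^{-\mu a_pd_p}\ge\rho$. Finally, the arithmetic--geometric mean inequality and $d^{0.05}\ge8$ give
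\[
\prod_{i=p+1}^r\frac14\sqrt{\frac d{a_i}}\ge\Big(\frac{d^{0.45}}{4\sqrt3}\Big)^q\ge d^{0.4q}\ge e^{0.4B\Lambda}.
\]
Hence $\sigma_{r+1}\ge\rho e^{0.4B\Lambda}\ge1$.
\end{proof}

We can now define $f$. Its variables form $N+1$ \emph{layers}, each containing one copy of every chain. The copy of $\chi$ in layer $\ell$ has coordinates $y_{\ell,\chi,0},\ldots,y_{\ell,\chi,r}$ and \emph{output} $\zeta_{\ell,\chi}=y_{\ell,\chi,r}-o_r$. We also put $\zeta_{0,\chi}=2$. Let
\begin{equation}\label{f}
\begin{aligned}
f(y)=\frac\mu2\|y\|^2&+\sum_{\ell=1}^{N+1}\sum_\chi\sum_{i=1}^r\varphi_{\sigma_i}\big(y_{\ell,\chi,i-1}-o_{i-1}-\gamma_iy_{\ell,\chi,i}\big)\\
&+\frac1P\sum_{\ell=1}^{N+1}\sum_{\chi,\chi'}\varphi_1\big(\zeta_{\ell-1,\chi'}-y_{\ell,\chi,0}\big).
\end{aligned}
\end{equation}
For $|\gamma|\le1$ we have $2(\xi_1-\gamma\xi_2)^2\le4(\xi_1^2+\xi_2^2)$. Each coordinate occurs in at most two terms of the first sum and at most $P$ terms of the second. Hence the eigenvalues of $\nabla^2f$ lie in $[\mu,\mu+12]\subset[\mu,13]$. Since $P\le1/\rho$ and $r\le A/\mu$, the number $n_0$ of variables is $e^{O(\Lambda)}$.

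Along \eqref{rat}, all coordinates are nonnegative and nondecreasing. Fix one copy of a chain and write its coordinates as $y_0,\ldots,y_r$. We shall use the following consequence of nonnegativity:
\begin{equation}\label{off}
\text{if }y_i\le o_i,\text{ then every term in which }y_i\text{ has a positive coefficient is off.}
\end{equation}
We say that $y_i$ \emph{fires} at step $k$ if $y_i^k\le o_i$ and $y_i^{k+1}\ge o_i+2\sigma_{i+1}$.

\begin{lemma}\label{fire}
Let $i\in\langle r\rangle$. Suppose that $y_{i-1}$ fires at step $k$ and that the steps $k+1,\ldots,k'$ form a block with code $(d_i,a_i)$. Then $-\partial f(y^{k'})/\partial y_i\ge b_ie^{-\mu a_id_i}$, and $y_i$ fires at step $k'$.
\end{lemma}

\begin{proof}
Only one term has a negative coefficient of $y_i$. By \eqref{off} it is off at $y^0,\ldots,y^k$, so $y_i^{k+1}=0$.

Put $\beta^t=b_i-\mu y_i^t$. Then $y_i^t\le o_i$ is equivalent to $\beta^t\ge b_ie^{-\mu a_id_i}$. If this holds and $t>k$, the term just mentioned has argument at least $2\sigma_i-\gamma_io_i\ge\sigma_i$ and is saturated. Together with \eqref{off}, this gives
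\[
-\partial f(y^t)/\partial y_i=\beta^t>0,\qquad\beta^{t+1}=(1-\mu\alpha_t)\beta^t.
\]
By induction and \eqref{code}, these identities hold for $k<t\le k'$, and
\[
b_ie^{-\mu a_id_i}<\beta^{k'}=b_ie^{-\mu\tau}\le b_ie^{-\mu(a_i-1)d_i}.
\]
As $\alpha_{k'}\ge2d_i$, we obtain $\beta^{k'+1}\le b_ie^{-\mu(a_i+1)d_i}$. Since $\mu d_i\le1/4$, it follows that
\[
y_i^{k'+1}-o_i\ge b_ie^{-\mu a_id_i}\,\frac{1-e^{-\mu d_i}}{\mu}\ge2\sigma_{i+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{slow}
For all nonnegative stepsizes and all $k\le N$, the iterates \eqref{rat} satisfy $\|(-\nabla f(y^k))_+\|\ge\rho$.
\end{lemma}

\begin{proof}
If the layers from $\ell$ onward vanish at time $t$, then those from $\ell+1$ onward vanish at time $t+1$. Thus layer $N+1$ vanishes at time $k$, and there is a least $\ell\ge1$ such that
\begin{equation}\label{layer}
\zeta_{\ell,\chi}^k<2\qquad\text{for all }\chi.
\end{equation}
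By minimality, $\zeta_{\ell-1,\chi'}^k\ge2$ for some $\chi'$. From now on we work in layer $\ell$. Define
\[
V_t(s)=\frac1P\sum_{\chi'}\varphi_1'(\zeta^t_{\ell-1,\chi'}-s)-\mu s,\qquad s^0=0,\qquad s^{t+1}=s^t+\alpha_t\big(V_t(s^t)\big)_+.
\]
By \eqref{off} and induction, the first coordinate of the chain $(j,w)$ satisfies
\begin{equation}\label{entry}
y_0^t=s^t,\quad y_0^{t+1}=s^{t+1},\quad-\partial f(y^t)/\partial y_0=V_t(s^t)\qquad\text{whenever }s^t\le j\delta.
\end{equation}

\emph{Case 1.} Let $s^k\le2N\delta=1/(2P)$. Then $V_k(s^k)\ge1/P-\mu/(2P)\ge\rho$, and the claim follows from \eqref{entry} with $j=2N$.

\emph{Case 2.} Let $s^k>2N\delta$. The sequence $\{s^t\}$ passes $2N\delta$ within $N$ steps, so there is $k_0<k$ with $s^{k_0}\le2N\delta$ and $s^{k_0+1}>s^{k_0}+2\delta$. Put $j=\lceil s^{k_0}/\delta\rceil$. By \eqref{entry}, the first coordinate of the chain $(j,w)$ fires at step $k_0$, for \emph{every} $w\in\mathcal W$.

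We claim that the steps $k_0+1,\ldots,k-1$ contain no burst. Otherwise take a burst whose last step $k_1$ is earliest, and let $d$ be its scale. Lemma~\ref{count}, applied to the steps $k_0+1,\ldots,k_1-1$, gives
\begin{equation}\label{cap}
\sum_{t=k_0+1}^{k_1}\min\{\alpha_t,2D\}\le C_1\Lambda/\mu+2D.
\end{equation}
Cut the steps $k_0+1,\ldots,k_1$ after every $D$-long step that precedes the burst, and after each step of the burst. This produces a possibly empty list of $D$-blocks followed by $q_d+1$ many $d$-blocks. Let $w$ be the word of their codes. By \eqref{code} and \eqref{cap}, $\mu\sum_ia_id_i\le2C_1\Lambda+1\le A$. For the last $q_d$ blocks, \eqref{code} and the definition of a burst give $\sum_ia_i\le2q_dd^{0.1}+q_d$. Hence $w\in\mathcal W$. By repeated use of Lemma~\ref{fire}, the last coordinate of $(j,w)$ fires at step $k_1<k$. Its output at time $k$ is then at least $2\sigma_{r+1}\ge2$, which contradicts \eqref{layer}.

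The point $y^k$ does not depend on $\alpha_k$, so we may take $\alpha_k=2D$. By the claim and Lemma~\ref{count}, inequality \eqref{cap} holds with $k_1=k$. Cut the steps $k_0+1,\ldots,k$ after every $D$-long step. Let $p$ be the number of resulting $D$-blocks, and let $w$ consist of their codes followed by $q_D$ copies of $(D,1)$. Since $q_D\le\Lambda+1$,
\[
\mu\sum_ia_id_i\le2C_1\Lambda+1+(\Lambda+1)/4\le A,
\]
so $w\in\mathcal W$. For the chain $(j,w)$, Lemmas~\ref{fire} and~\ref{words} give $-\partial f(y^k)/\partial y_p\ge b_pe^{-\mu a_pd_p}\ge\rho$.
\end{proof}

\begin{theorem}\label{thm1}
There are absolute constants $c,C>0$ with the following property. Let $0<\mu\le L$, $\kappa=L/\mu\ge C$ and $\varepsilon\in(0,1)$. Let $\mathcal E$ be any one of $u$, $\|v\|^2$ and $\dist(\cdot,X^*)^2$. Then there exist a $C^\infty$ map $F\in\mathcal F_{\mu,L}$ with $m,n\le\kappa^C/\varepsilon$, whose components differ by linear functions, and a point $x^0$, such that for every sequence of nonnegative stepsizes the iterates \eqref{msd} satisfy
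\[
\mathcal E(x^k)>\varepsilon\,\mathcal E(x^0)\qquad\text{for all }k\le c\,\kappa\ln(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
First let $\Lambda\ge\ln\kappa$ be arbitrary, and take $f$ from \eqref{f}. Put
\[
g(z)=\frac12\sum_{j=0}^N\omega_jz_j^2,\qquad\omega_j=\frac12+\frac j{2N},\qquad\bar\alpha=(8N)^N.
\]
As the stepsizes range over $[0,\bar\alpha]$, the points $y^0,\ldots,y^N$ of \eqref{rat} stay in a bounded set. Let $M$ be an upper bound for $\|\nabla f\|_1$ on this set. Define $F\in\mathcal F_{\mu,13}$ by \eqref{inst}, and start \eqref{msd} from $\hat x=(0,(1,\ldots,1))$. Then $\|v(\hat x)\|^2\le P+N+1$.

We show that $\|v(x^k)\|\ge\rho$ for all $k\le N$. If $\alpha_t\le\bar\alpha$ for all $t<k$, this follows from Lemmas~\ref{ratchet} and~\ref{slow}. Suppose instead that some $\alpha_t$ with $t<k$ exceeds $\bar\alpha$. An open interval of length $1/(2N)$ contains at most one of the $N+1$ numbers $\omega_j$. Hence there is $j$ with $|\omega_j-1/\alpha_t|\ge1/(4N)$ for all $t<k$ with $\alpha_t>0$. Thus $|1-\alpha_t\omega_j|\ge\alpha_t/(4N)$, and also $|1-\alpha_t\omega_j|\ge1/2$ when $\alpha_t\le1/2$. By Lemma~\ref{ratchet},
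\[
|z_j^k|=\prod_{t<k}|1-\alpha_t\omega_j|\ge\prod_{t<k}\frac{\max\{\alpha_t,1\}}{8N}\ge1,
\]
so $\|v(x^k)\|\ge1/2\ge\rho$.

By Proposition~\ref{upper}(i), $\mathcal E(x^k)/\mathcal E(\hat x)\ge\kappa^{-2}\|v(x^k)\|^2/\|v(\hat x)\|^2$. Consequently there is an absolute constant $C_3$ such that $m,n\le e^{C_3\Lambda}$ and, for all stepsizes,
\begin{equation}\label{deep}
\mathcal E(x^k)>e^{-C_3\Lambda}\,\mathcal E(\hat x)\qquad\text{for all }k\le\kappa\Lambda/13.
\end{equation}

Now let $K$ be the least positive integer with $\varepsilon^K\le\kappa^{-C_3}$. Choose $\Lambda=K\ln(1/\varepsilon)/C_3$ and $c=1/(13C_3)$. Then $\Lambda\ge\ln\kappa$ and $m,n\le\varepsilon^{-K}\le\kappa^{C_3}/\varepsilon$. Suppose that from every point of $\R^n$, some list of at most $c\kappa\ln(1/\varepsilon)$ steps reduced $\mathcal E$ to at most $\varepsilon$ times its initial value. Starting at $\hat x$ and joining $K$ such lists would contradict \eqref{deep}. So there is a point $x^0$ from which no such list exists.
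\end{proof}

\begin{remark}
By Proposition~\ref{upper}(ii), the stepsize $1/L$ reduces $u$ by the factor $\varepsilon$ within $\lceil\kappa\ln(1/\varepsilon)\rceil$ iterations. For $\kappa\ge C$ and $\varepsilon\le1/2$, the worst-case complexity of \eqref{msd} on $\mathcal F_{\mu,L}$ is therefore $\Theta(\kappa\ln(1/\varepsilon))$, even if the best stepsizes are selected separately for each problem.
\end{remark}

\begin{remark}
The obstruction comes from the direction $v$. In \eqref{deep} we have $v(\hat x)=-\nabla F_m(\hat x)$, and $\|v\|\le\|\nabla F_m\|$ everywhere. So silver steps along $-\nabla F_m$ from $\hat x$ reach the accuracy $e^{-C_3\Lambda}$ in $O(\kappa^{1/p_*}\Lambda)$ iterations \cite{AP1}.
\end{remark}

\section{The second lower bound: two objectives}\label{s4}

In this section $m=2$, and the schedule $\alpha_0,\ldots,\alpha_{N-1}$ is given in advance. We build $F_1$ and $F_2$ as sums of terms, starting from $F_1=F_2=0$ and $x^0=(1,0,\ldots,0)$. Coordinates that have not yet been used occur in no term and equal zero at the iterates.

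We say that the construction has \emph{amplitude} $R>0$ at time $k$ if there are a used coordinate $p$ and a number $o\ge0$ with the following properties.
\begin{description}
\item[(I1)] We have $p\le o$ at $x^0,\ldots,x^{k-1}$, and $p=o+R$ at $x^k$.
\item[(I2)] Every term built so far is off at the origin. It is also off at every point that has $p\ge o$ and agrees with $x^k$ in the other used coordinates.
\end{description}
At time $0$ the amplitude is $1$, with $p$ the first coordinate and $o=0$.

The next lemma extends the construction over a group of steps. In its case (b), the method first follows the small gradient of $F_1$. One long step makes it switch to the larger gradient of $F_2$, and a second long step is then taken along that gradient.

\begin{lemma}\label{cycle}
Let $H\ge2^{20}$ and $\bar H=H^{3/2}$, and let the amplitude at time $k$ be $R$. Suppose that the next steps consist of a first part of total length $T$, a possibly empty second part of total length $t$, and a last step of length $h\ge H$. Assume that either
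\begin{enumerate}
\item[\rm(a)] the first part is empty, or
\item[\rm(b)] the first part ends with a step of length at least $H$, and $160(t+1)\le h\le\bar H$.
\end{enumerate}
Then terms can be added, without changing $x^0,\ldots,x^k$, so that the amplitude after these steps is $\nu R$, where
\[
\nu=\min\Big\{2,\ \frac h{80(t+1)},\ \frac{\bar H}{6T}\Big\}\qquad(\bar H/0=\infty).
\]
\end{lemma}

\begin{proof}
Put $b=2\nu R/h$. In case (a), let $\beta=0$. In case (b), let
\[
\sigma=b\sqrt{h/2},\qquad\gamma=\sqrt{8/h},\qquad\beta=2\sigma/H,
\]
so that $\gamma\le1$, $\sigma\gamma=2b$ and $\gamma bh=4\sigma$. In this case $\beta/b\le\sqrt2H^{-1/4}$ and $\beta\le2\sqrt2\,\nu R/\bar H$. Hence in both cases
\begin{equation}\label{ineq}
\beta\le b/20,\qquad\beta T\le R/2,\qquad b(t+1)\le R/40,\qquad bh\le4R.
\end{equation}

Write $q=p-o$, and take unused coordinates $y$ and $z$; in case (a) only $z$ is needed. Put $\eta=(R-\beta T)/10-1.01bt-b$, which is positive by \eqref{ineq}. Let
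\[
\Phi_0=\varphi_b(q/10-z-\eta).
\]
In case (a), add $\Phi_0$ to both objectives. In case (b), add $\Phi_0$ to $F_2$, and add to $F_1$ the two terms
\[
\Phi_1=\varphi_\beta(q-y-R+2\beta T),\qquad\Phi_2=\varphi_\sigma\big(y-\gamma z-\beta(T-H)\big).
\]
The new terms are off when $q\le0$ and $y=z=0$. They are therefore off at the origin and at $x^0,\ldots,x^{k-1}$, so $x^0,\ldots,x^k$ do not change.

We claim that the following iterates move only in $(q,y,z)$, along the path
\begin{align}
(q,y,z)&=(R-\beta s,\ \beta s,\ 0),&&0\le s\le T,\label{path1}\\
(q,y,z)&=(R-\beta T-bs/10,\ \beta T,\ bs),&&0\le s\le t+h.\label{path2}
\end{align}
Here $s$ is the length elapsed within the first part in \eqref{path1}, and after it in \eqref{path2}. By \eqref{ineq}, $q>0$ on this path, so all old terms are off by (I2). It suffices to compute $v$ at the points from which a step is taken.

In the first part these points have $s\le T-H$. The arguments of $\Phi_0,\Phi_1,\Phi_2$ are, respectively,
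\[
b+1.01bt+\beta(T-s)/10\ge b,\qquad2\beta(T-s)\ge\beta,\qquad\beta(s-T+H)\le0.
\]
Thus $\nabla F_1=\beta(1,-1,0)$ and $\nabla F_2=b(1/10,0,-1)$. Their inner product is $b\beta/10\ge2\beta^2=\|\nabla F_1\|^2$. By \eqref{proj}, $v=-\nabla F_1$, which gives \eqref{path1}.

The remaining steps start from points \eqref{path2} with $s\le t$. There $\Phi_0$ has argument $b+1.01b(t-s)\ge b$, so again $\nabla F_2=b(1/10,0,-1)$. In case (a), $\nabla F_1=\nabla F_2$. In case (b), the arguments of $\Phi_1$ and $\Phi_2$ are $-bs/10\le0$ and $2\sigma-4\sigma s/h\ge\sigma$. Hence $\nabla F_1=\sigma(0,1,-\gamma)$ and
\[
\langle\nabla F_1,\nabla F_2\rangle=2b^2\ge\|\nabla F_2\|^2.
\]
In both cases $v=-\nabla F_2$, which gives \eqref{path2}.

Finally, take $z$ as the new coordinate $p$, with $o'=b(t+h/2)$. Before the last step $z\le bt$, and after it $z=o'+\nu R$. This is (I1). For the final values of $q$ and $y$ and any $z\ge o'$, the arguments of $\Phi_0,\Phi_1,\Phi_2$ are at most
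\[
b-0.51bh<0,\qquad-b(t+h)/10<0,\qquad2\sigma-\gamma bh/2=0.
\]
The old terms do not involve $y$ or $z$, and they are off because $q>0$. This is (I2).
\end{proof}

\begin{theorem}\label{thm2}
There is an absolute constant $c>0$ with the following property. For all $L>0$, $N\ge2$ and $\alpha_0,\ldots,\alpha_{N-1}\ge0$, there exist a $C^\infty$ map $F:\R^{N+1}\to\R^2$ in $\mathcal F_{0,L}$, a common minimizer $x^*$ of $F_1$ and $F_2$, and a point $x^0\ne x^*$ such that the iterates \eqref{msd} satisfy
\[
u(x^N)=\min_{i=1,2}\big(F_i(x^N)-F_i(x^*)\big)\ge\frac{cL\|x^0-x^*\|^2}{N(\ln N)^{29}}.
\]
\end{theorem}

\begin{proof}
Normalize $L=8$. For $j\ge0$, put
\[
H_j=2^{20\cdot1.5^j},\qquad W_j=10^{5j}\,2^{20}N,\qquad G_j=\sum_k\min\{\alpha_k,H_j\}.
\]
Let $J$ be the least index with $H_J>W_J$. Then $J\ge1$, and $H_{J-1}\le W_{J-1}$ implies $1.5^J=O(\ln N)$. Since $10^5<1.5^{29}$, we get $W_J=O(N(\ln N)^{29})$. We show that the construction can reach a time at which
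\begin{equation}\label{goal}
\text{the amplitude is at least }1\text{ and the remaining steps have total length at most }161W_J.
\end{equation}

\emph{Case 1.} Let $G_J\le W_J$. As $W_J<H_J$, every step is shorter than $H_J$. The total length is then $G_J$, and \eqref{goal} holds at time $0$.

\emph{Case 2.} Let $G_J>W_J$. Since $G_0\le W_0$, there is $j<J$ with $G_j\le W_j$ and $G_{j+1}>W_{j+1}$. Write $H=H_j$, $\bar H=H_{j+1}$ and $W=W_j$. Call a step \emph{long} if its length $h$ is at least $H$. For a long step, let $t$ be the total length of the steps between it and the previous long step, or the start. \emph{Select} the long step if
\[
h\ge\min\{160(t+1),\bar H\}.
\]
The steps that are not long have total length at most $G_j\le W$. The sum of $t+1$ over the long steps is also at most $G_j$. Hence the unselected steps have total length at most $161W$. The number $K$ of selected steps therefore satisfies
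\[
K\bar H\ge G_{j+1}-161W>(10^5-161)W.
\]

Cut the schedule after each selected step. Consider one of the $K$ groups that end with such a step. Let $h$ be the length of that step and $U$ the total length of the others. We apply Lemma~\ref{cycle} as follows.
\begin{itemize}
\item If $h\ge\bar H$, use case (a). Then $\nu\ge\min\{2,\bar H/(80(U+1))\}$.
\item If $h<\bar H$ and the group has no other long step, use case (a). Then $h\ge160(U+1)$, so $\nu=2$.
\item Otherwise use case (b), with the first part ending at the previous long step. Then $\nu\ge\min\{2,\bar H/(6U)\}$.
\end{itemize}
Since $\bar H\ge320$, all three cases give
\[
\nu\ge2\min\{1,\bar H/(320U)\}\ge2e^{-320U/\bar H}.
\]
The amplitude $R$ after the last selected step thus satisfies
\[
\ln R\ge K\ln2-\frac{320\cdot161W}{\bar H}\ge\big((10^5-161)\ln2-51520\big)\frac W{\bar H}>0.
\]
This proves \eqref{goal}.

At the time given by \eqref{goal}, let $R,p,o$ be as in (I1) and (I2), and let $U$ be the remaining total length. Add $\varphi_b(p-o)$ to both objectives, where $b=R/(2(U+1))$. This term is off at the origin and at all earlier iterates. From then on only $p$ moves, with speed $b$, because $p-o\ge R-bU=R/2+b$ keeps the new term saturated and the old terms off. Consequently
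\[
F_i(x^N)\ge\frac{bR}2=\frac{R^2}{4(U+1)}\ge\frac1{4(161W_J+1)},\qquad i=1,2.
\]

Both objectives are nonnegative and vanish at $x^*=0$, and $\|x^0\|=1$. Each term involves at most two coordinates, with coefficients of modulus at most one. Each coordinate occurs in at most two terms of each objective. Hence $F\in\mathcal F_{0,8}$. No group uses more new coordinates than it has steps, so $N+1$ coordinates suffice.
\end{proof}

\begin{remark}
Proposition~\ref{upper}(iii) shows that Theorem~\ref{thm2} is sharp up to the logarithmic factor. Since the two objectives share a minimizer, acceleration fails even without a trade-off between their optimal values.
\end{remark}

\section{Consequences for existing algorithms}\label{s5}

The algorithms MSD-I and MSD-II \cite{CTY} and the diagonal steepest descent method \cite{EE} have the form \eqref{msd} on strongly convex problems. Theorem~\ref{thm1} therefore applies to them, and to every other choice of the parameter $\theta_k$. None of them admits a complexity bound of smaller order than $\kappa\ln(1/\varepsilon)$ that is uniform in $m$ and $n$. This is a worst-case statement and is consistent with the gains observed in \cite{CTY} on test problems.

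The theorem also covers the Barzilai--Borwein descent method of J.~Chen, Tang and Yang \cite{BB}, which divides each gradient by its own curvature estimate to correct imbalances among the objectives. For the problem \eqref{inst}, the differences $\nabla F_i(x)-\nabla F_i(x')$ do not depend on $i$. If the estimates start equal, they stay equal, and the resulting direction is a positive multiple of $v(x^k)$.

As for the question on MSD-II raised in \cite{CTY}, strong convexity does not even guarantee convergence. The algorithm uses
\[
\alpha_k=\frac{t_k\|v(x^k)\|^2}{\langle\nabla F_{\lambda^k}(x^k+t_kv(x^k))-\nabla F_{\lambda^k}(x^k),\,v(x^k)\rangle},\qquad\lambda^k=\lambda(x^k),\quad t_k\in(0,1],
\]
and it inherits the familiar two-cycle of Newton's method. Let $n=1$, and let every objective be
\[
x^2/8+\varphi_{1/4}(x)+\varphi_{1/4}(-x).
\]
Its derivative is $(x+1)/4$ for $x\ge1/4$. From $x^0=1$ we get $v(x^0)=-1/2$ and $\alpha_0=4$, whatever the value of $t_0$. By symmetry, $x^k=(-1)^k$. A safeguard on the stepsize is thus needed, and by Theorem~\ref{thm1} no such safeguard can give a better order on $\mathcal F_{\mu,L}$ than the constant stepsize.

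\section{Conclusion}\label{s6}

We have shown that the worst-case complexity of multi-objective steepest descent on strongly convex problems is $\Theta(\kappa\ln(1/\varepsilon))$ even with the best nonnegative stepsizes. For predetermined schedules on convex problems, two objectives already rule out any polynomial improvement of the rate $1/N$.

The constants in our proofs are large, and we have not tried to reduce them. Theorem~\ref{thm1} uses a number of objectives that grows with $\kappa$ and $1/\varepsilon$, and Theorem~\ref{thm2} concerns the last iterate of a predetermined schedule. We do not know whether adaptive stepsizes can accelerate the method for a fixed $m\ge2$, whether a logarithmic factor is needed in Theorem~\ref{thm2}, or whether negative stepsizes change either result.

\end{document}
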